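# Kernel Evaluation by Hashing Below the Variance Barrier

Claude

*Autonomous unpublished manuscript*

## Abstract

Hashing-Based-Estimators (HBE) approximate a kernel density by drawing one point from the query's bucket in each of many hash tables. The number of tables is customarily set by the relative variance, which at density $\tau$ is $\Omega(\tau^{-1/2})$ in the worst case for every data-independent hash. We ask how many tables are really needed for a fixed relative accuracy, and we determine the exponent. With ordinary Euclidean LSH it falls from $1/2$ to below $0.459$ for the Laplace kernel, and from $3/4$ to below $0.64$ for the Gaussian kernel. Over all hashing schemes, including data-dependent ones, the optimal exponent is exactly $1-1/\sqrt2\approx0.293$ for the Laplace kernel and exactly $1/2$ for the Gaussian kernel.

## 1. Introduction

Evaluating a kernel density exactly takes a pass over the data, and in high dimensions space-partitioning trees do little to shorten it. Let $P\subset\mathbb R^d$ be a finite set with probability weights $u$, and let $k$ be a kernel. Given a query $q$, we want $\mu=\sum_{x\in P}u_xk(q,x)$ up to error $\epsilon\max\{\mu,\tau\}$, where $\tau$ is a small threshold. Random sampling (RS) needs about $1/\tau$ points.

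HBE (Charikar & Siminelakis, 2017) samples instead from the hash bucket of the query and corrects for the bias. Siminelakis, Rong, Bailis, Charikar & Levis (2019) made the method practical with the Euclidean LSH (eLSH) of Datar et al. (2004). They use about $\tau^{-1/2}$ tables for the Laplace kernel and $\tau^{-3/4}$ for the Gaussian kernel. They also give a diagnostic that chooses between HBE and RS by comparing variance bounds, and a benchmark of collinear clusters designed to make the variance large.

**Limitations of the variance.** On collinear clusters, the variance can come almost entirely from rare tables in which a near and a far cluster both join the query. Those tables may carry a negligible part of the mean, so an accurate estimate need never see one. This raises the question of the paper: *how many tables does HBE actually need, and which hashing scheme needs the fewest?*

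### 1.1. Contributions

Say that a scheme has *exponent* $\alpha$ if $\tau^{-\alpha+o(1)}$ tables are necessary and sufficient in the worst case.

1. **The exact exponent of Euclidean LSH.** We give a formula for the exponent in the parameter regime of Siminelakis et al. (Section 5). Their Gaussian estimator, unchanged, needs polynomially fewer tables than they allocate. For the Laplace kernel, a change of bucket width gives an exponent below $1/2$.

2. **The optimal hashing scheme.** For $\exp(-\|x-y\|^a)$ with $1\le a\le2$, the optimal exponent is $1-2^{-a/2}$ (Section 6). A data-independent scheme attains it, and no data-dependent scheme does better. For every $a\in(0,2]$ we also find the optimum among schemes whose collision probability depends only on distance.

3. **Variance can pick the wrong method.** Even exact variances can favor RS by a polynomial factor when HBE needs polynomially fewer samples (Section 4).

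*Table 1.* Exponents of HBE. The constant $\gamma\in(1.18,1.21)$ is defined in Section 5.

| Kernel | Hashing | Previous upper bound | Exact exponent |
|---|---|---|---|
| Laplace | eLSH | $1/2$ | $1/(1+\gamma)<0.459$ |
| Gaussian | eLSH | $3/4$ | $E_2(1/2)\in(0.6,0.64)$ |
| Laplace | best possible | $1/2$ | $1-1/\sqrt2$ |
| $\ell_r$-exponential, $1\le r\le2$ | best possible | $1/2$ | $1-2^{-1/r}$ |
| Gaussian | best possible | $1/2$ | $1/2$ |

The results are asymptotic in $\tau$ at fixed accuracy, and we report no experiments. If instead $\epsilon\to0$ on a fixed instance, the central limit theorem makes the variance the right measure again.

## 2. Related Work

**Hashing-Based-Estimators.** Later work reduced the space of HBE (Backurs et al., 2019), combined several hash families (Charikar & Siminelakis, 2019), and treated the kernels $\exp(-\|x-y\|_r)$ (Gorodissky & Wagner, 2026). These analyses go through the variance and reach exponent $1/2$. We know of no smaller exponent for HBE on these kernels.

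**Near neighbor search on subsamples.** Charikar et al. (2020) subsample the data and retrieve whole buckets. This different estimator has query exponent about $0.173$ for the Gaussian kernel and $0.1$ for the Laplace kernel. We do not improve those bounds. Theorem 3 shows that no choice of hash lets HBE reach them.

**Borrowed ideas.** Chatterjee & Diaconis (2018) showed that the cost of importance sampling is governed by the typical weight under the target law. Lemma 2 adapts their argument. Multi-probe LSH (Lv et al., 2007) exploits the position of the query inside its bucket, which also drives Section 5. Algorithm 1 resembles the balance heuristic of Veach & Guibas (1995), and its rehashing step plays the role of subsampling in Backurs et al. (2019) and Charikar et al. (2020). The lower bound in Theorem 4 adapts the log-convexity argument of O'Donnell et al. (2014) to typical bucket loads.

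## 3. Preliminaries

**Notation.** Let $L=\log(1/\tau)\to\infty$ and $\bar\mu=\max\{\mu,\tau\}$. The standard normal density and distribution function are $\phi$ and $\Phi$, and $\bar\Phi=1-\Phi$. An *instance* is a triple $(P,u,q)$ in any dimension, with repeated points merged.

**Kernels.** We consider $\exp(-\|x-y\|^a)$ for $0<a\le2$. The Laplace kernel is $a=1$ and the Gaussian kernel is $a=2$. Rescale so that $k(x,y)=\tau^{\|x-y\|^a}$, and put
$$s(x,y)=\|x-y\|^2,\qquad F(s)=\min\{s^{a/2},1\}.$$
Since $e^{-LF(s(q,y))}=\max\{k(q,y),\tau\}$,
$$\sum_{y\in P}u_y\,e^{-LF(s(q,y))}\le2\bar\mu.\tag{1}$$
The kernel $\exp(-\|x-y\|_r)$, $1\le r\le2$, has the same form with $s(x,y)=\|x-y\|_r^r$ and $a=2/r$.

### 3.1. Hashing-Based-Estimators

A hashing scheme is a random function $h$ with collision probabilities $p(x,y)=\mathbb P[h(x)=h(y)]>0$. Let $H(q)$ be the set of data points that collide with $q$. Its total weight $U$ is the *load*. HBE draws $X\in H(q)$ with probability $u_X/U$ and returns
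$$Z=\frac{k(q,X)}{p(q,X)}\,U,$$
or $0$ if the bucket is empty. Then $\mathbb EZ=\mu$.

Fix $\epsilon,\delta\in(0,1/10]$. We say that $m$ tables *suffice* on an instance if the mean $\bar Z$ of $m$ independent copies satisfies $\mathbb P[|\bar Z-\mu|>\epsilon\bar\mu]\le\delta$. Exponents refer to the least $m$ that suffices on all instances. The scheme may depend on $\tau$.

A data-independent scheme, defined in every dimension, is *radial* if $p(x,y)=p(s(x,y))$ for a single function $p$ that is continuous on $(0,\infty)$.

### 3.2. Two hashing schemes

**Euclidean LSH** concatenates $\kappa$ independent functions $\lceil g_i^\top x/w+b_i\rceil$, with $g_i\sim\mathcal N(0,I_d)$ and $b_i$ uniform on $[0,1]$. For fixed $\beta>0$, we write $\mathrm{eLSH}(\beta)$ for any choice of parameters with
$$w\to\infty,\qquad\kappa=\sqrt{\pi/2}\,\beta Lw.$$
At a bounded distance $\rho$, one function collides with probability $1-(\sqrt{2/\pi}+o(1))\rho/w$. Hence $p=e^{-\beta L\rho+o(L)}$ uniformly for bounded $\rho$. Also, $p$ decreases with distance. Both estimators of Siminelakis et al. (2019) are of this form, with $\beta=1/2$ for the bounds quoted above.

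**Ball carving** (Andoni & Indyk, 2006; 2009) has the following idealized form.

**Lemma 1.** *For every $c>0$ and either choice of $s$, there is a scheme $\mathcal B_c$ with collision probability $b_c(s)=\bar\Phi(z)/\Phi(z)$, where $z=\sqrt{2cLs}$. It satisfies*
$$\frac{e^{-cLs}}{\sqrt{2\pi}(1+z)}\le b_c(s)\le e^{-cLs}.$$

## 4. Typical Load and Diagnostics

Let $\mathbb P_x$ be the law of $h$ conditioned on $h(x)=h(q)$, and put $Z_x=k(q,x)U/p(q,x)$. Summing over the possible values of $X$ gives, for every $\varphi\ge0$,
$$\mathbb E[Z\varphi(Z)]=\sum_{x\in P}u_xk(q,x)\,\mathbb E_x[\varphi(Z_x)].\tag{2}$$
Thus the second moment depends on the *mean* load under $\mathbb P_x$. The number of tables depends only on the *typical* load.

**Lemma 2.** *Let $\eta=\epsilon\delta/8$.*

*(a) If $\mathbb P_x[Z_x>K\bar\mu]\le\eta$ for every $x\in P$ with $k(q,x)\ge\eta\tau$, then any $m\ge8K/(\epsilon^2\delta)$ suffices.*

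*(b) Suppose that $m$ tables suffice, $\mu\ge\tau$, and $u_xk(q,x)\ge0.9\mu$. Then*
$$\mathbb P_x[U\le23\,m\,u_x\,p(q,x)]\ge2/3.$$
*In particular, $m\ge1/(23\,p(q,x))$.*

*Proof.* (a) Write $Z=Z'+Z''$ with $Z''=Z\,\mathbb I[Z>K\bar\mu]$. By (2), $\mathbb EZ''\le\eta\mu+\eta\tau\le\epsilon\delta\bar\mu/4$. By Markov's inequality, with probability at least $1-\delta/2$ both the sample mean of $Z''$ and its expectation lie in $[0,\epsilon\bar\mu/2]$. Since $\mathrm{Var}\,Z'\le K\bar\mu^2$, the sample mean of $Z'$ deviates by more than $\epsilon\bar\mu/2$ with probability at most $\delta/2$.

(b) Let $\mathbb E[Z\,\mathbb I[Z\le20m\mu]]=\theta\mu$. Some sample exceeds $20m\mu$ with probability at most $1/20$. Therefore
$$0.9\le\mathbb P[\bar Z\ge0.9\mu]\le1/20+\theta/0.9,$$
so $\theta\ge0.765$. By (2), $\mathbb P_x[Z_x>20m\mu]\le0.235/0.9<1/3$. Now substitute $\mu\le u_xk(q,x)/0.9$. The last claim follows from $U\ge u_x$. □

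**The variance barrier.** Fix a data-independent scheme and a point $y$ at distance $1$ from $q$, and let $p=p(q,y)$. The dataset $\{y\}$ has $\mathbb EZ^2/\mu^2=1/p$. Moving weight $\tau$ from $y$ to $q$ gives $\mathbb EZ^2/\mu^2\ge(1-\tau)p/(4\tau)$, by (2). One of these is $\Omega(\tau^{-1/2})$, so no variance bound can prove an exponent below $1/2$.

**An instance where variance misleads.** Take the Gaussian kernel, $\mathrm{eLSH}(1/2)$ and $q=0$. Put weight $\tau^{0.64}$ at $x=0.6e_1$ and the rest at $y=e_1$. Each point contributes about $\tau$.

- RS has relative variance of order $\tau^{-0.64}$, and it needs that many samples to see $x$.
- Buckets are convex, so $\mathbb P_x[y\in H(q)]=p(q,y)/p(q,x)=\tau^{0.2+o(1)}$. By (2), HBE has relative variance at least $\tau^{-0.74+o(1)}$.
- With $\mathbb P_x$-probability $1-o(1)$, we have $Z_x=\tau^{0.7+o(1)}$. Also $Z_y\le\tau^{0.5+o(1)}$ always. By Lemma 2(a), $\tau^{-0.5-o(1)}$ tables suffice.

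So a comparison of variances selects RS, although HBE needs polynomially fewer samples.

## 5. The Exponent of Euclidean LSH

The expected load under eLSH is inflated by rare tables in which the query lies unusually far from the walls of its bucket. We remove this effect by conditioning on the walls.

Suppose that $q=0$ collides with $\rho e_1$. Describe any other point by $y=(y_1,y_2)$, where $y_1$ is its first coordinate and $y_2\ge0$ is its distance from the first axis. Its typical conditional probability of joining the bucket turns out to decay like $e^{-\beta LI(\rho,y)}$, where
$$I(\rho,y)=\int_{\mathbb R}\int_{T>\max\{0,\rho\xi\}}-\log\Phi\Big(\frac{T-y_1\xi}{y_2}\Big)\,dT\;e^{-\xi^2/2}\,d\xi.\tag{3}$$
For $y_2=0$, read the value of $\Phi$ as $\mathbb I[T\ge y_1\xi]$. In that case $I=0$ if $0\le y_1\le\rho$, and $I=\infty$ otherwise.

**Theorem 1.** *The exponent of $\mathrm{eLSH}(\beta)$ is*
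$$E_a(\beta)=\sup_{0\le\rho\le1,\;y}\Big\{\beta\rho-\rho^a+\min\{|y|^a,1\}-\beta I(\rho,y)\Big\}.\tag{4}$$

To evaluate (4), define
$$\gamma=\sqrt{2\pi}\int_0^\infty-\log\Phi(z)\,dz.$$

**Theorem 2.** *We have $1.18<\gamma<1.21$, and for the*

- ***Laplace kernel,*** *$E_1(\beta)=\max\{\beta,1-\gamma\beta\}$, whose minimum is $1/(1+\gamma)<0.459$;*
- ***Gaussian kernel,*** *$E_2(1/2)<0.64$, while $E_2(\beta)>0.6$ for every $\beta$.*

For comparison, the variance exponent for the Laplace kernel in Siminelakis et al. (2019, Theorem 2) is $\max\{\beta,1-\beta\}$.

**Remark 1.** Our upper bounds hold for every value of $\mu$, so they can be used adaptively. Try the thresholds $2^{-t}$ in turn, amplify by medians, and stop when the estimate reaches $2^{1-t}$ or the threshold reaches $\tau$. A scheme of exponent $\alpha$ then reads $\bar\mu^{-\alpha-o(1)}$ tables, with any prescribed constant success probability.

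## 6. The Optimal Hashing Scheme

Let $A_0=\max_s\{F(2s)-F(s)\}=1-2^{-a/2}$.

### 6.1. A lower bound for every partition

The basic obstruction is a star with orthogonal arms.

**Theorem 3.** *For all small $\tau$ there is a dataset on which every hashing scheme, even one designed for that dataset, needs at least $\tau^{-A_0}/100$ tables for some query in the dataset.*

*Proof.* Put weight $\lambda=18\tau^{A_0}\le1/2$ at the origin. Spread the remaining weight evenly over $n\ge1/\tau$ *leaves*, one on each coordinate axis, each at $s=1/2$ from the origin. Distinct leaves are at $s=1$ from each other. When the query is a leaf, the origin contributes $18\tau$ and the leaves contribute at most $2\tau$.

Fix any partition, and let $U_0$ be the load of the origin's bucket. Then
$$\sum_{\text{leaves }q}u_q\,\mathbb P[X=0\mid q,h]=(U_0-\lambda)\frac{\lambda}{U_0}\le\lambda.$$
Averaging over $h$, some leaf has $\mathbb P[X=0]\le2\lambda$. For this query, the samples with $X\ne0$ contribute at most $\mu/10$ in expectation. If $m$ tables suffice, a union bound and Markov's inequality give
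$$0.9\le\mathbb P[\bar Z\ge0.9\mu]\le2\lambda m+1/9.\qquad\square$$

### 6.2. Rehashed mixtures

Near points need a selective hash, so that far points stay out of their bucket. Far points need a permissive hash, so that they are found at all. We therefore mix several hashes, and split the permissive ones at random so that they rarely account for the collisions of near points.

For a target exponent $A>0$, the selectivity needed at squared distance $s$ is
$$c_A(s)=\inf\{c\ge0:\ F(v)-F(s)\le A+c(v-2s)\ \text{ for all }v\ge2s\},\tag{5}$$
with $\inf\emptyset=\infty$. Call $A$ *admissible* if $\int_0^1c_A(s)\,ds\le A$. Admissibility is preserved when $A$ increases. Let $\alpha(a)$ be the infimum of the admissible values. If $A<A_0$, then $c_A$ is infinite on an interval, so $\alpha(a)\ge A_0$.

**Algorithm 1** Rehashed Mixture

> **Input:** admissible $A$, integer $J\le L$.
> 1. Set $s_j=(j/J)^{2/a}$ for $0\le j\le J$, and $c_j=c_A(s_j)+(J+1-j)/J^2$ for $1\le j\le J$.
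> 2. Set $\omega_1=0$, $\omega_{j+1}=\omega_j+(c_j-c_{j+1})s_j$ and $B_j=\lceil e^{\omega_jL}\rceil$.
> 3. Draw an index $j$. Each $j\ge2$ has probability $1/L$, and $j=1$ has the rest.
> 4. Draw $h'\sim\mathcal B_{c_j}$. Independently, draw $g:\mathbb R^d\to[B_j]$ with uniform, 3-wise independent values.
>
> **Output:** $h(x)=(h'(x),g(x))$.

The estimator itself is unchanged. It divides by the collision probability of the whole mixture.

**Theorem 4.** *For $0<a\le2$, the optimal exponent among radial schemes is $\alpha(a)$. Algorithm 1 attains it when $A\downarrow\alpha(a)$ and $J\to\infty$ slowly enough.*

**Theorem 5.** *For $1\le a\le2$, we have $\alpha(a)=1-2^{-a/2}$, and this exponent is optimal among all hashing schemes. For $\exp(-\|x-y\|_r)$ with $1\le r\le2$, the optimal exponent is $1-2^{-1/r}$. In contrast, $\alpha(a)/(1-2^{-a/2})\to\infty$ as $a\to0$.*

**Remark 2.** The theorems count tables, and $\mathcal B_c$ is an idealized hash. The upper bound only needs $b_c$ to be non-increasing and equal to $e^{-cLs+o(L)}$ for $s\le2$. In the Euclidean case one may therefore substitute the concatenated ball-carving hash of Charikar & Siminelakis (2017, Section 6), whose overhead is subpolynomial. We make no claim about evaluation time for $r<2$.

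# Supplementary Material

**Outline.** Section A proves Theorems 1 and 2. Section B proves Lemma 1 and Theorems 4 and 5.

## A. Euclidean LSH

### A.1. The walls of a bucket

By invariance, take $q=0$ and $x=\rho e_1$, with $\rho\le2$. The bucket is the intersection of the slabs $\{z:T_i-w<g_i^\top z\le T_i\}$, where $T_i=w(1-b_i)$. Let $\xi_i$ be the first coordinate of $g_i$. We call the $2\kappa$ pairs $(\xi_i,T_i)$ and $(-\xi_i,w-T_i)$ the *walls*.

Under $\mathbb P_x$ the slabs are independent, and the other coordinates of each $g_i$ remain standard normal. Given the walls, a point described by $y$ joins the bucket with probability
$$\Psi(y)=\prod_{i=1}^{\kappa}\big(\Phi(z_i)+\Phi(z_i')-1\big),\qquad z_i=\frac{T_i-y_1\xi_i}{y_2},\quad z_i'=\frac{w-T_i+y_1\xi_i}{y_2}.$$
Define
$$f_{\rho,y}(\xi,T)=-\mathbb I[T>\max\{0,\rho\xi\}]\,\log\Phi\big((T-y_1\xi)/y_2\big),$$
with $0\cdot\infty=0$, and let $d\nu=e^{-\xi^2/2}\,d\xi\,dT$. Then $I(\rho,y)=\int f_{\rho,y}\,d\nu$. The function $f_{\rho,y}(\xi,T)$ is non-negative and jointly lower semicontinuous in all its arguments, including at $y_2=0$. Since $\Phi(z)+\Phi(z')-1\le\Phi(z)\Phi(z')$,
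$$-\log\Psi(y)\ge\sum_{\text{walls}}f_{\rho,y}.\tag{6}$$

Under $\mathbb P_x$, each wall has density
$$(1+o(1))\,\frac{\phi(\xi)}w\;\mathbb I[0<T<w,\ T-w<\rho\xi<T],\tag{7}$$
where the first factor is a normalizing constant. Moreover $2\kappa\phi(\xi)/w=\beta Le^{-\xi^2/2}$. Suppose that $f\ge0$ is bounded, has bounded support, and vanishes outside $\{T>\max\{0,\rho\xi\}\}$. Then
$$\frac1{\beta L}\sum_{\text{walls}}f\longrightarrow\int f\,d\nu\quad\text{in probability},\tag{8}$$
because the mean converges and the variance is $O(1/L)$. For fixed $f$, the convergence is uniform over all such $\rho\le2$.

### A.2. Proof of Theorem 1

Write $\Theta(\rho,y)=\beta\rho-\rho^a+\min\{|y|^a,1\}$ and $E=E_a(\beta)\ge0$.

**Upper bound.** Fix $\zeta>0$ and let $R=3+1/\beta$. We use the compactness argument of Wald (1949). By lower semicontinuity and monotone convergence, every point of $[0,1]\times\{|y|\le R\}$ has a compact neighborhood $V$ and a bounded function $f_V$ of bounded support such that, for all $(\rho,y)\in V$,
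$$0\le f_V\le f_{\rho,y},\qquad\Theta(\rho,y)-\beta\int f_V\,d\nu\le E+\zeta.$$
This includes the points where $I=\infty$. Finitely many of these neighborhoods cover $[0,1+\zeta']\times\{|y|\le R\}$ for some $\zeta'\in(0,1)$.

Let $x$ satisfy $k(q,x)\ge\eta\tau$, so that $\rho\le1+\zeta'$ for large $L$. By (6) and (8), with $\mathbb P_x$-probability $1-o(1)$ the walls satisfy
$$\Theta(\rho,y)+L^{-1}\log\Psi(y)\le E+2\zeta\qquad\text{for all }|y|\le R.$$
Given such walls, (1) shows that the points with $|y|\le R$ contribute at most $\bar\mu e^{(E+2\zeta)L+o(L)}$ to the expectation of $Z_x$.

A point with $|y|>R$ joins the bucket with $\mathbb P_x$-probability at most $p(q,y)/p(q,x)$. All such points together contribute at most $e^{-\beta L(R-2\rho)+o(L)}\le\tau$ to $\mathbb E_xZ_x$, since $\rho\le1+o(1)$.

These bounds are uniform over instances. Markov's inequality and Lemma 2(a) give an exponent of at most $E+2\zeta$, and $\zeta$ is arbitrary.

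**Lower bound.** Fix $(\rho,y)$ with $\rho\le1$ and $I=I(\rho,y)<\infty$. Let $\Delta=\min\{|y|^a,1\}-\rho^a$. If $\Delta\le0$, the expression in (4) is at most $\beta\rho$. Lemma 2(b) for the dataset $\{\rho e_1\}$ then gives the required bound $m\ge e^{\beta\rho L-o(L)}$.

Suppose that $\Delta>0$, which forces $y_2>0$. We claim that $Y=-\log\Psi(y)/(\beta L)$ tends to $I$ in probability. Put $W=w/y_2=z_i+z_i'$. If, say, $z_i'\le W/2$, then log-concavity of $\Phi$ gives
$$\frac{\Phi(z_i'-W)}{\Phi(z_i')}\le\frac{\Phi(-W/2)}{\Phi(W/2)}\le e^{-W^2/8}.$$
The $i$-th factor of $\Psi$ equals $\Phi(z_i')-\Phi(z_i'-W)$, so it is at least $(1-e^{-W^2/8})\Phi(z_i)\Phi(z_i')$. Since $\kappa e^{-W^2/8}=o(L)$, (7) gives $\mathbb E_xY\le I+o(1)$. On the other hand, (6) and (8), applied to truncations of $f_{\rho,y}$, give $Y\ge I-\zeta$ with probability $1-o(1)$ for every $\zeta>0$. As $Y\ge0$, the claim follows.

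Put weight $9e^{-L\Delta}$ at $x=\rho e_1$, and spread the rest evenly over the points $y_1e_1+y_2e_i$ for $2\le i\le n+1$. Then $\mu\ge\tau$, and $x$ contributes at least $0.9\mu$. Given the walls, the other points join the bucket independently with probability $\Psi(y)$. For $n$ large in terms of $L$, we get $U\ge e^{-\beta LI-o(L)}$ with $\mathbb P_x$-probability $1-o(1)$. Lemma 2(b) yields
$$m\ge e^{L(\Delta+\beta\rho-\beta I)-o(L)}.\qquad\square$$

### A.3. Proof of Theorem 2

**The constant.** Let $M_j=\sqrt{2\pi}\int_0^\infty\bar\Phi^j$. Integration by parts gives
$$M_1=1,\qquad M_2=1-\frac1{\sqrt2},\qquad M_3=\frac34-\frac{3\arctan\sqrt2}{\sqrt2\,\pi}=0.1049\ldots$$
For $0\le t\le1/2$, the quantity $-\log(1-t)-t-t^2/2$ lies between $t^3/3$ and $0.55t^3$. Taking $t=\bar\Phi(z)$ gives $1.181<\gamma<1.205$.

**Reduction to one variable.** Define
$$G(z)=\int_z^\infty-\log\Phi(t)\,dt,\qquad\Gamma(z)=2\int_0^\infty G(z\xi)\,e^{-\xi^2/2}\,d\xi.$$
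Splitting (3) by the sign of $\xi$ gives, for $y_2>0$,
$$2I(\rho,y)=y_2\,\Gamma\Big(\frac{y_1}{y_2}\Big)+y_2\,\Gamma\Big(\frac{\rho-y_1}{y_2}\Big).\tag{9}$$
We have $\Gamma(0)=\gamma$, $\Gamma'(0)=-\log4$ and $\Gamma''(0)=2$. Replacing $-\log\Phi$ by $\bar\Phi$ turns $\Gamma$ into $\Gamma_0(z)=\sqrt{1+z^2}-z$. We use four facts.

- **(G1)** $\Gamma\ge\Gamma_0$ everywhere. On $[0,\infty)$, also $\Gamma\le\gamma\Gamma_0$ and $\Gamma'\ge(\log4)\Gamma_0'$. Indeed, $-\log\Phi/\bar\Phi$ is decreasing, is at least $1$, and equals $\log4$ at $0$.
- **(G2)** $\Gamma$ is convex, and $\Gamma(-z)\ge\gamma+z\log4+\max\{z,0\}^2$ for all $z$. Indeed, $G''=\phi/\Phi$ is positive and decreasing.
- **(G3)** $\Gamma(z)+\Gamma(-z)\ge2\gamma+2z^2$. Comparing the Gaussian measures of a square and its inscribed disc gives $4\Phi(z)\bar\Phi(z)\le e^{-z^2/2}$. Hence $G''(z)+G''(-z)=\phi(z)/(\Phi(z)\bar\Phi(z))\ge2G''(0)$.
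- **(G4)** $\Gamma(-z)\le\gamma+z\log4+z^2+\frac23z^3$ for $z\ge0$. Indeed, $1+G'''$ is the variance of a truncated normal, so $-1\le G'''\le0$ and $|\Gamma'''|\le4$.

**Laplace kernel.** We claim that $I(\rho,y)\ge\gamma(|y|-\rho)$. This is clear for $y_2=0$. Otherwise put $z_1=y_1/y_2$ and $z_2=(\rho-y_1)/y_2$, so that $z_1+z_2\ge0$. By (9), the claim reads
$$\big[\Gamma(z_1)-2\gamma\Gamma_0(z_1)\big]+\big[\Gamma(z_2)+2\gamma z_2\big]\ge0.$$
By (G1), each bracket is non-decreasing where its variable is non-negative. We may therefore lower the positive variables until $z_1+z_2=0$. By (G3), the left side is then at least $2\gamma+2z_1^2-2\gamma\sqrt{1+z_1^2}$, which is non-negative because $\gamma\le2$.

Let $t=\max\{\min\{|y|,1\}-\rho,0\}\le1-\rho$. By the claim, the expression in (4) is at most
$$\beta\rho+(1-\gamma\beta)t\le\max\{\beta,1-\gamma\beta\}.$$
The two values are attained at $\rho=1$, $y=(1,0)$ and at $\rho=0$, $y=(0,1)$.

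**Gaussian kernel, upper bound.** Take $\beta=1/2$. Points with $y_2=0$ give at most $1/2$ in (4), so assume $y_2>0$. By (9), $I$ is convex in $y_1$ and symmetric about $\rho/2$. We may therefore assume $y_1\ge0$, and write $y=|y|(\cos\vartheta,\sin\vartheta)$.

For $t\ge0$ put $B=\log4+2t$. By (G2), $\Gamma(-z)\ge1.18-t^2+Bz$ for all $z$. Use this for the second term of (9), and $\Gamma\ge\Gamma_0$ for the first. This gives
$$2I\ge C|y|-B\rho,\qquad C=1+(B-1)\cos\vartheta+(1.18-t^2)\sin\vartheta.$$
Maximizing separately over $\rho$ and $|y|$ bounds the expression in (4) by
$$(2+B)^2/64+\max\{0,1-C/4\}.$$
Choose $t$ as in the table. In each row $C$ is concave in $\cos\vartheta$, so it is enough to evaluate it at the endpoints.

| $\cos\vartheta$ | $t$ | $C\ge$ | $(2+B)^2/64\le$ | Bound |
|---|---|---|---|---|
| $[0,3/5]$ | 0 | 2.175 | 0.1792 | 0.636 |
| $[3/5,4/5]$ | 0.3 | 2.443 | 0.2483 | 0.638 |
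| $[4/5,12/13]$ | 0.6 | 2.761 | 0.3287 | 0.639 |
| $[12/13,1]$ | 0.9 | 3.160 | 0.4203 | 0.631 |

**Gaussian kernel, lower bound.** Take $\rho=0.632$ and $y=(0.8,0.6)$. By (9), (G1) and (G4),
$$I\le0.1\gamma+0.3\,\Gamma(-0.28)<0.629<\rho.$$
Hence $E_2(\beta)\ge1-\rho^2>0.6$ for every $\beta$. □

## B. Optimal Schemes

### B.1. Proof of Lemma 1

We use correlated sampling (Kleinberg & Tardos, 2002). Let $\Xi$ be a continuous centered Gaussian field with $\mathrm{Var}(\Xi(x)-\Xi(y))=8cL\,s(x,y)$. In the Euclidean case it is a random linear function. For $\ell_r$ it is a sum over coordinates of independent fractional Brownian motions of index $r/2$.

Put $\Lambda_x=\exp(\Xi(x)-\frac12\mathrm{Var}\,\Xi(x))$. Draw a Poisson process of triples $(\Xi,v,t)$, with Lebesgue intensity in $v,t>0$. Hash $x$ to the triple with the least $t$ among those with $v\le\Lambda_x$. Then
$$p(x,y)=\frac{\mathbb E\min\{\Lambda_x,\Lambda_y\}}{\mathbb E\max\{\Lambda_x,\Lambda_y\}}.$$
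Under the law tilted by $\Lambda_x$, the variable $\log(\Lambda_y/\Lambda_x)$ is $\mathcal N(-2z^2,4z^2)$. So the numerator is $2\bar\Phi(z)$ and the denominator is $2\Phi(z)$. The bounds follow from $\phi(z)/(1+z)\le\bar\Phi(z)\le\frac12e^{-z^2/2}$. □

### B.2. The slopes $c_A$

**Lemma 3.** *Let $A\ge A_0$. Then $c_A$ is bounded, non-increasing, and zero for $s\ge1/2$. For $0<s<1$ it satisfies $c_A(s)\le F'(s)/2$. With $c=c_A(s)$, the inequality in (5) holds for all $v\ge0$.*

*Proof.* The concave function $\hat F(v)=A+F(v/2)$ dominates $F$. By definition, $c_A(s)$ is the least non-negative slope of a line through $(2s,\hat F(2s))$ that dominates $F$ to the right of $2s$.

The right tangent of $\hat F$ is such a line, so $c_A(s)\le\hat F'_+(2s)=F'_+(s)/2$. By concavity, the line of slope $c_A(s)$ then dominates $\hat F$, and hence $F$, to the left of $2s$.

Suppose that $s'<s$ and $c_A(s')<c_A(s)$. Then $c_A(s')<\hat F'_+(2s)$, so the line for $s'$ passes below $(2s,\hat F(2s))$. Shifting it up gives a feasible line for $s$ with a smaller slope, a contradiction.

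Finally, $c_A(0)<\infty$ because $A>0$, and $c_A(1/2)=0$ because $A+F(1/2)\ge1$. □

### B.3. Proof of Theorem 4: upper bound

Fix $J$ and an admissible $A$. By Lemma 3, the $c_j$ are positive and strictly decreasing. Define
$$\pi(s)=\min_j\{\omega_j+c_js\},\qquad D_j(s)=\sup_{v\ge0}\{F(v)-F(s)-c_j(v-2s)\}.$$
Within $[0,1]$, index $j$ attains the minimum exactly on $[s_{j-1},s_j]$. Hence
$$\pi(1)=\sum_jc_j(s_j-s_{j-1})\le\int_0^1c_A+\frac1J\le A+\frac1J.$$
On $[s_{j-1},s_j]$ we have $F(s_j)-F(s)\le1/J$. Since $0<c_j-c_A(s_j)\le1/J$, Lemma 3 gives $D_j(s)\le A+3/J$ there.

Call $j$ *active at $s$* if $\omega_j+c_js\le\pi(s)+\zeta$. By continuity and compactness, we can choose $\zeta\in(0,1)$ so that for all $s\le1+\zeta$,
$$\pi(s)\le A+4/J,\qquad D_j(s)\le A+4/J\quad\text{for every $j$ active at $s$}.\tag{10}$$

Let $x\in P$ satisfy $k(q,x)\ge\eta\tau$. For large $L$, we have $s=s(q,x)\le1+\zeta$. There are two cases.

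- If $x\ne q$, index $j$ contributes $\mathbb P[j]\,b_{c_j}(s)/B_j=e^{-L(\omega_j+c_js)+o(L)}$ to $p(q,x)$. So $p(q,x)=e^{-L\pi(s)+o(L)}$, and under $\mathbb P_x$ the index is active with probability $1-o(1)$.
- If $x=q$, then $p(q,x)=1$. With probability $1-o(1)$ the index is $j=1$, which is active and has $B_1=1$.

Condition on such an index. In both cases $p(q,x)\ge b_{c_j}(s)/(LB_j)$. For $y\notin\{q,x\}$, 3-wise independence gives
$$\mathbb P_x[y\in H(q)\mid j]\le\frac{b_{c_j}(s(q,y))}{B_j\,b_{c_j}(s)}.$$
The points $q$ and $x$ contribute at most $2\mu$ to $k(q,x)U$. Using Lemma 1, (1), and $k(q,x)\le e^{-LF(s)}$, we obtain
$$\begin{aligned}\mathbb E_x[Z_x\mid j]&\le\frac{2\mu}{p(q,x)}+\frac{L\,k(q,x)}{b_{c_j}(s)^2}\sum_yu_y\,e^{-c_jL\,s(q,y)}\\&\le\bar\mu\big(e^{L\pi(s)}+e^{LD_j(s)}\big)e^{o(L)}.\end{aligned}$$
The error terms are uniform over instances. By (10), Markov's inequality and Lemma 2(a), the exponent is at most $A+4/J$. A diagonal choice of $A$ and $J$ finishes the proof. The argument applies to either choice of $s(x,y)$. □

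### B.4. Proof of Theorem 4: lower bound

Suppose that, along a sequence $L\to\infty$, $m\le e^{AL}$ tables of a radial scheme suffice on all instances. Theorem 3 gives $A\ge A_0$. We show that $A$ is admissible.

Put $\pi(s)=-L^{-1}\log p(s)$. Lemma 2(b) for one-point datasets gives
$$0\le\pi(s)\le A+O(1/L)\qquad(0<s\le1).\tag{11}$$
Fix $0<s'<s<1/2$ and $t>s$. Let $\Delta=F(s+t)-F(s)>0$ and $\lambda=20e^{-L\Delta}$. Fix $L$ large enough that $\lambda\le1/2$, and let $d\to\infty$.

**The instances.** Let $(X_v)_{v\ge0}$ be the stationary walk on $\{0,d^{-1/4}\}^d$ in which each coordinate flips at rate $d^{-1/2}$. It is reversible, and $\|X_v-X_0\|^2\to v$ in probability.

Take $q=X_0$ and $x=X_s$. Put weight $\lambda$ at $x$, and distribute the remaining weight according to the law of $X_{s+t}$ given $X_s=x$. The contribution of the first part to $\mu$ tends in probability to $20e^{-LF(s+t)}$. That of the second part tends to a limit of at most $e^{-LF(s+t)}$. Thus, with probability $1-o(1)$ over $(q,x)$, Lemma 2(b) applies, $u_x\le2\lambda$, and $p(q,x)\le2p(s)$.

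**Points with light buckets.** For a fixed hash function $h$, define
$$W_h(x)=\mathbb P[h(X_t)=h(x)\mid X_0=x],\qquad S_h=\{x:W_h(x)\le200\,m\lambda\,p(s)\}.$$
When $q$ and $x$ collide, $U\ge W_h(x)/2$. Lemma 2(b) therefore gives $\mathbb P_x[x\in S_h]\ge2/3$ for all but a vanishing fraction of pairs $(q,x)$. With $h$ independent of the walk, let
$$N(v)=\mathbb P[h(X_0)=h(X_v),\ X_0\in S_h,\ X_v\in S_h].$$
By reversibility, the bound for the endpoint $X_s$ also holds for $X_0$. Hence
$$N(s)\ge p(s)/3-o(1).$$
Directly from the definitions,
$$N(s')\le p(s')+o(1),\qquad N(t)\le200\,m\lambda\,p(s).$$

**Log-convexity.** Let $Q_v$ be the transition operator of the walk. Then
$$N(v)=\mathbb E_h\sum_{\text{buckets }C}\langle\mathbb I_{C\cap S_h},Q_v\mathbb I_{C\cap S_h}\rangle.$$
By the spectral theorem this is a non-negative combination of exponentials in $v$. So it is log-convex, and
$$N(s)^{t-s'}\le N(s')^{t-s}\,N(t)^{s-s'}.$$
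Let $d\to\infty$, insert the three bounds, and take logarithms:
$$\pi(s)-\pi(s')\ge(s-s')\,\frac{F(s+t)-F(s)-A}{t-s}-O(1/L).$$
The supremum of the fraction over $t>s$ is $c_A(s)$. Therefore
$$\liminf_{L\to\infty}\big(\pi(s)-\pi(s')\big)\ge(s-s')\,c_A(s).$$
Sum over a finite grid in $(0,1/2)$ and apply (11). Refining the grid and using Lemma 3 gives $\int_0^1c_A\le A$. □

### B.5. Proof of Theorem 5

Let $b=a/2\in[1/2,1]$, $A=A_0=1-2^{-b}$ and $\sigma=A^{1/b}\le1/2$. With the convention $0^0=1$,
$$c_A(0)\le\sup_{v>0}\frac{v^b-A}v=\frac{Ab(1-b)^{(1-b)/b}}\sigma\le\frac{Ab^2}\sigma.$$
The last step uses $(1-b)^{1-b}\le b^b$. This holds because $b\log b-(1-b)\log(1-b)$ is concave on $[1/2,1]$ and vanishes at both ends. By Lemma 3,
$$\int_0^1c_A\le\sigma c_A(0)+\frac{F(1/2)-F(\sigma)}2\le Ab^2+\frac12-A.$$
This is at most $A$ when $(1-2^{-b})(2-b^2)\ge1/2$. Both factors are positive and concave, so their product is log-concave and is smallest at an endpoint. The endpoint values are $0.512\ldots$ and $1/2$.

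Hence $A_0$ is admissible and $\alpha(a)=A_0$. Theorem 3 gives optimality among all schemes. Theorem 3 and Section B.3 also apply to $s(x,y)=\|x-y\|_r^r$ with $a=2/r$, which gives the exponent $1-2^{-1/r}$.

For the last claim, fix $C\ge1$ and let $b=a/2\to0$. Put $A=Cb$ and $K=e^{4C}$. For $2^{-1/b}\le s\le1/K$,
$$F(Ks)-F(s)=s^b(K^b-1)\ge2A,$$
so $c_A(s)\ge A/(Ks)$. It follows that
$$\int_0^1c_A\ge\frac AK\Big(\frac{\log2}b-\log K\Big)>A$$
for small $b$. Thus $\alpha(a)\ge Cb$ eventually, whereas $1-2^{-b}\le b\log2$. Since $C$ is arbitrary, the ratio tends to infinity. □
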